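# A short proof of the efficiency estimate for random coordinate descent on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Nesterov's $O(1/k)$ bound for the expected residual of random block coordinate descent. As in the original theorem, the problem is unconstrained, and the objective is convex, with block-wise Lipschitz continuous gradient and a nonempty bounded optimal set. We retain the original constants, arbitrary norms on the blocks, and all the original sampling rules. The proof applies one averaging identity twice: at a minimizer and at the current point. It needs no estimate for the norm of the gradient, no global Lipschitz condition, and no nonlinear recursion.

**Keywords:** Convex optimization, random coordinate descent, rate of convergence, non-Euclidean norms.

## 1 Introduction

**Motivation.** Let $f$ be a convex function with nonempty bounded optimal set $X^*$ and optimal value $f^*$. Suppose that its variables are split into $n$ blocks, each with its own norm $\|\cdot\|_{(i)}$, and that the $i$th partial gradient is $L_i$-Lipschitz continuous in the $i$th block. For a fixed $\alpha\in R$, the Random Coordinate Descent Method of Nesterov [6] draws block $i$ with probability $L_i^\alpha/S_\alpha$, where $S_\alpha=\sum_j L_j^\alpha$, and makes a gradient step in this block. The main result of [6], Theorem 1, bounds the expected objective value $\phi_k$ after $k$ steps:

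$$\phi_k-f^*\;\le\;\frac{2}{k+4}\,S_\alpha\,R_{1-\alpha}^2(x_0),\qquad k\ge 0, \tag{1.1}$$

where

$$R_{1-\alpha}^2(x_0)=\max\Big\{\sum_{i=1}^n L_i^{1-\alpha}\|x^{(i)}-x_*^{(i)}\|_{(i)}^2:\ f(x)\le f(x_0),\ x_*\in X^*\Big\}.$$

The original proof consists of two different arguments.

1. *Progress of the method.* The expected decrease is bounded below through a dual norm of the gradient. A weighted Cauchy–Schwarz inequality links this norm to the residual. Jensen's inequality then gives a quadratic recursion, which is solved by passing to reciprocals.

2. *Initial residual.* The case $k=0$, which also supplies the number 4 in (1.1), rests on a global Lipschitz condition for $\nabla f$ [6, Lemma 2]. This condition is obtained by applying the decrease estimate to a tilted function and symmetrizing the result. It is then integrated.

The later analyses known to us either keep this structure or prove a different statement. Richtárik and Takáč [7] allow arbitrary probabilities and retain the quadratic recursion. Farias Maia and Gutman [3] extend both arguments to Hölder continuous gradients. Wright's simplified proof [10, Theorem 1] keeps the first argument and omits the second; it treats uniformly sampled scalar coordinates and has denominator $k$. Diakonikolas and Orecchia [1, Theorem 3.4] avoid reciprocals by an approximate duality gap. They still estimate dual norms, and obtain denominator $k+3$ with the radius maximized separately in each block. The proofs that track the distance to a solution, [6, Theorem 5] and [5], use Euclidean norms and uniform sampling.

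In this note we replace both arguments by one identity. For a vector $h$, consider the random move which, with probability $p_i$, changes block $i$ by $h^{(i)}/p_i$. The average of the quadratic upper models over this move can be written explicitly. This average bounds $f(x+h)$, because the move has mean $h$. It also bounds the expected objective value after one iteration from $x$, because the method minimizes each model. The first fact starts an induction and the second continues it.

Each ingredient has a precedent. The closest work is that of Stich, Müller and Gärtner [9, Lemma 4.1 and Theorem 5.3], who compare a line search along a uniformly random direction with a trial step towards the solution and get a linear recursion. They assume a global Euclidean smoothness constant $L$, and their bound for exact line search is $\max\{2nLR^2,f(x_0)-f^*\}/(k+1)$, with $R$ the Euclidean radius of the level set. A related comparison appears in [7, Lemma 3]. Richtárik and Takáč [8, Section 5.1] derive a global upper bound by writing a move as an equally weighted convex combination of block moves. The induction is the usual one for the conditional gradient method [2, 4]. Our contribution is the observation that, with the scaling $1/p_i$, the devices of [9] and [8] become the same computation, and that this computation gives (1.1) at full strength.

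**Contents.** Section 2 contains the whole proof of (1.1) and uses no result from the cited papers. The other two sections are short by-products of the same identity. Section 3 recovers the linear rate of [6] for strongly convex functions. Section 4 treats convex functions with Hölder continuous partial gradients.

**Notation.** We follow [6]. The space $R^N$ is the product of the blocks $R^{n_1},\dots,R^{n_n}$, and $U_i$ is the embedding of the $i$th block, so that $x=\sum_i U_ix^{(i)}$. The partial gradients are $f_i'(x)=U_i^T\nabla f(x)$. The norms $\|\cdot\|_{(i)}$ are arbitrary, and $\|s\|_{(i)}^*=\max\{\langle s,u\rangle:\|u\|_{(i)}\le1\}$. Sums over $i$ run from $1$ to $n$.

## 2 Random coordinate steps for convex functions

We study the problem

$$\min_{x\in R^N}f(x), \tag{2.1}$$

with $f$ convex and differentiable, and $X^*\neq\emptyset$. The smoothness assumption is that, for some constants $L_i>0$,

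$$\|f_i'(x+U_iu)-f_i'(x)\|_{(i)}^*\le L_i\|u\|_{(i)},\qquad x\in R^N,\ u\in R^{n_i},\ i=1,\dots,n. \tag{2.2}$$

Define the block models

$$m_i(x,u)\stackrel{\rm def}{=}f(x)+\langle f_i'(x),u\rangle+\tfrac{L_i}{2}\|u\|_{(i)}^2 .$$

They are upper bounds for the objective:

$$f(x+U_iu)=f(x)+\int_0^1\langle f_i'(x+\tau U_iu),u\rangle\,d\tau\overset{(2.2)}{\le}m_i(x,u). \tag{2.3}$$

The coordinate step is $T_i(x)=x+U_iu_i(x)$, where $u_i(x)$ is any minimizer of $m_i(x,\cdot)$. This is the step of [6], written there as $u_i(x)=-z/L_i$ with $z$ maximizing $\langle f_i'(x),z\rangle-\frac12\|z\|_{(i)}^2=L_i[f(x)-m_i(x,-z/L_i)]$. By (2.3) and minimality,

$$f(T_i(x))\le m_i(x,u)\qquad\text{for all }u\in R^{n_i}. \tag{2.4}$$

In particular, $u=0$ gives $f(T_i(x))\le f(x)$.

We allow any positive probabilities $p_1,\dots,p_n$ with sum one.

$$\boxed{\begin{array}{l}\textbf{Method } RCDM(p,x_0)\\[3pt] \text{At iteration } k\ge0:\\ \text{1) Draw } i_k, \text{ independently of the past, with } \mathbf{Prob}\,(i_k=i)=p_i.\\ \text{2) Set } x_{k+1}=T_{i_k}(x_k).\end{array}} \tag{2.5}$$

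Distances in $R^N$ will be measured in the norm

$$\|h\|=\Big[\sum_i\frac{L_i}{p_i}\|h^{(i)}\|_{(i)}^2\Big]^{1/2}. \tag{2.6}$$

Adding the models term by term, we get the averaging identity

$$\sum_i p_i\,m_i\big(x,\,h^{(i)}/p_i\big)\;=\;f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|^2,\qquad x,h\in R^N. \tag{2.7}$$

Let $\bar x$ denote a point of the closed set $X^*$ nearest to $x$. Put

$$R=\sup\{\|x-\bar x\|:\ f(x)\le f(x_0)\},\qquad \phi_k=E f(x_k).$$

Since the method never increases $f$, we always have $\|x_k-\bar x_k\|\le R$.

**Theorem 1** *Let $f$ be convex, differentiable and satisfy (2.2). Let $X^*\ne\emptyset$ and $R<\infty$. Then method (2.5) satisfies*

$$\phi_k-f^*\le\frac{2R^2}{k+4},\qquad k\ge0. \tag{2.8}$$

**Proof:**
We use induction on $k$. For $h=x_0-\bar x_0$, the point $x_0$ is the convex combination of the points $\bar x_0+U_ih^{(i)}/p_i$ with weights $p_i$. Since $\nabla f(\bar x_0)=0$,

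$$f(x_0)\;\le\;\sum_i p_i\,f\big(\bar x_0+U_ih^{(i)}/p_i\big)\overset{(2.3),(2.7)}{\le}f^*+\tfrac12R^2 .$$

This is (2.8) for $k=0$.

Now let $t=\frac2{k+4}$ and assume that $\phi_k-f^*\le tR^2$. Taking $h=t(\bar x_k-x_k)$ and then using convexity, we get

$$\begin{aligned}\sum_i p_i\,f(T_i(x_k))&\overset{(2.4),(2.7)}{\le}f(x_k)+t\langle\nabla f(x_k),\bar x_k-x_k\rangle+\tfrac12t^2R^2\\ &\quad\ \le\quad (1-t)f(x_k)+tf^*+\tfrac12t^2R^2 .\end{aligned}$$

The expectation of the left-hand side is $\phi_{k+1}$. Hence

$$\phi_{k+1}-f^*\le(1-t)\,tR^2+\tfrac12t^2R^2=\frac{2(k+3)}{(k+4)^2}R^2\le\frac{2R^2}{k+5}.\qquad\square$$

For $p_i=L_i^\alpha/S_\alpha$ we have $L_i/p_i=S_\alpha L_i^{1-\alpha}$, so that $R^2\le S_\alpha R_{1-\alpha}^2(x_0)$. Thus (2.8) gives (1.1) for every $\alpha\in R$, every $k\ge0$ and every choice of block norms.

We add three comments.

- Both proofs start from (2.3) and the monotonicity of the method. The table shows what each of them needs after that.

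| Task | Proof in [6] | Proof above |
|---|---|---|
| One iteration | Decrease expressed in dual norms | Identity (2.7) |
| Link to the residual | Convexity, weighted Cauchy–Schwarz inequality | Convexity |
| Taking expectations | $E X^2\ge(EX)^2$ | Linearity |
| Recursion | Quadratic, solved by reciprocals | Linear, checked by substitution |
| Initial residual | Lemma 2: tilting, symmetrization, integration | Convexity, identity (2.7) again |

- The case $k=0$ is exact for all $n$, $L_i$ and $p_i$. Take scalar blocks with the absolute value as norm, and $f(x)=\frac12\langle a,x\rangle^2$ with $a^{(i)}=L_i^{1/2}$. The norm of $a$ dual to (2.6) equals one. Hence $f(x)=\frac12\|x-\bar x\|^2$ and $f(x_0)-f^*=\frac12R^2$.

- The only property of $T_i$ that we used is (2.4). By (2.3), it also holds for exact minimization of $f$ over the $i$th block, whenever this minimum is attained.

## 3 Linear rate for strongly convex functions

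Suppose in addition that, for some $\sigma>0$ and the norm (2.6),

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\sigma2\|y-x\|^2,\qquad x,y\in R^N. \tag{3.1}$$

Then the parameter $t$ can be kept constant.

**Theorem 2** *Under conditions (2.2) and (3.1), method (2.5) satisfies*

$$\phi_k-f^*\le(1-\sigma)^k\,(f(x_0)-f^*),\qquad k\ge0. \tag{3.2}$$

**Proof:**
For any $x$, relations (2.4) and (2.7) with $h=\sigma(\bar x-x)$ give

$$\begin{aligned}0\le\sum_ip_if(T_i(x))-f^*&\le f(x)-f^*+\sigma\Big[\langle\nabla f(x),\bar x-x\rangle+\tfrac\sigma2\|\bar x-x\|^2\Big]\\&\overset{(3.1)}{\le}(1-\sigma)(f(x)-f^*).\end{aligned}$$

Choosing $x\notin X^*$ shows that $\sigma\le1$. Choosing $x=x_k$ and taking expectations gives $\phi_{k+1}-f^*\le(1-\sigma)(\phi_k-f^*)$. $\square$

Let $p_i=L_i^\alpha/S_\alpha$, and let $\sigma_{1-\alpha}$ be the convexity parameter for the norm $[\sum_iL_i^{1-\alpha}\|h^{(i)}\|_{(i)}^2]^{1/2}$. Then $\sigma=\sigma_{1-\alpha}/S_\alpha$, and (3.2) is Theorem 2 of [6].

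## 4 Hölder continuous partial gradients

We never computed the minimum of a model, so the models need not be quadratic. Fix $\nu\in(0,1]$, put $q=1+\nu$, and replace (2.2) by

$$\|f_i'(x+U_iu)-f_i'(x)\|_{(i)}^*\le L_i\|u\|_{(i)}^\nu,\qquad x\in R^N,\ u\in R^{n_i},\ i=1,\dots,n. \tag{4.1}$$

In this section the models and the norm are

$$m_i(x,u)=f(x)+\langle f_i'(x),u\rangle+\tfrac{L_i}{q}\|u\|_{(i)}^q,\qquad \|h\|=\Big[\sum_i\frac{L_i}{p_i^{\nu}}\|h^{(i)}\|_{(i)}^q\Big]^{1/q}.$$

The steps $T_i$, the points $\bar x$ and the radius $R$ are defined from them as before. The same integration gives (2.3), and hence (2.4). Identity (2.7) holds with $\frac1q\|h\|^q$ as its last term.

**Theorem 3** *Let $f$ be convex, differentiable and satisfy (4.1). Let $X^*\neq\emptyset$ and $R<\infty$. Then method (2.5), with the steps of this section, satisfies*

$$\phi_k-f^*\le t_k^\nu R^q,\qquad t_k=\frac{q}{k+q^{q/\nu}},\qquad k\ge0. \tag{4.2}$$

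**Proof:**
We make the same two choices of $h$ as in Theorem 1. The first gives $f(x_0)-f^*\le\frac1qR^q=t_0^\nu R^q$. The second, with $t=t_k\le t_0<1$, gives

$$\phi_{k+1}-f^*\le(1-t)(\phi_k-f^*)+\tfrac1qt^qR^q .$$

By convexity, $1-\nu s\le(1+s)^{-\nu}$ for $s\ge0$. So if (4.2) holds for $k$, then

$$\phi_{k+1}-f^*\le t^\nu\Big(1-\frac{\nu t}{q}\Big)R^q\le\Big(\frac{t}{1+t/q}\Big)^{\nu}R^q=t_{k+1}^\nu R^q.\qquad\square$$

For $\nu=1$ this is (2.8). For Euclidean blocks, the rate $O(k^{-\nu})$ is due to Farias Maia and Gutman [3, Theorem 4.3]. Their proof uses separate lemmas on dual weighted norms, on the expected decrease, on a nonlinear recursion and on the initial residual.

## References

Numbers of sections and statements refer to the preprint versions.

[1] J. Diakonikolas, L. Orecchia. Alternating randomized block coordinate descent. *Proceedings of ICML* (2018). arXiv:1805.09185.

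[2] J.C. Dunn, S. Harshbarger. Conditional gradient algorithms with open loop step size rules. *Journal of Mathematical Analysis and Applications*, **62**(2), 432–444 (1978).

[3] L. Farias Maia, D.H. Gutman. The randomized block coordinate descent method in the Hölder smooth setting. arXiv:2403.08080 (2024).

[4] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proceedings of ICML* (2013).

[5] Z. Lu, L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Mathematical Programming*, **152**, 615–642 (2015). arXiv:1305.4723.

[6] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. CORE Discussion Paper 2010/2; *SIAM Journal on Optimization*, **22**(2), 341–362 (2012).

[7] P. Richtárik, M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, **144**, 1–38 (2014). arXiv:1107.2848.

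[8] P. Richtárik, M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, **156**, 433–484 (2016). arXiv:1212.0873.

[9] S.U. Stich, C.L. Müller, B. Gärtner. Optimization of convex functions with Random Pursuit. *SIAM Journal on Optimization*, **23**(2), 1284–1309 (2013). arXiv:1111.0194.

[10] S.J. Wright. Coordinate descent algorithms. *Mathematical Programming*, **151**, 3–34 (2015). arXiv:1502.04759.
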